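# The Convergence-Rate of Bounded-Memory Reinforcement Learning under Drifting Occupation Frequencies

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast the optimal action-values of a $\gamma$-discounted MDP can be learned with $b$ bits of memory per state-action pair. The occupation frequencies of the pairs may drift, but the ratio of the smallest to the largest stays at least $R$. The best worst-case error after $t$ samples is $t^{-\theta+o(1)}$, where
$$\theta=\min\left\{\frac12,\ \frac{\log^+ (b(1-\gamma))}{2\log(1/R)}\right\}.$$
This holds for two-action MDPs with $n\to\infty$ states, when $b<n$, $1/R$ and $1/(1-\gamma)$ are fixed positive powers of $n$, and $t$ is superpolynomial in $n$ with $\log t=n^{o(1)}$. In this regime the model-based exponent $1/2$ is attainable exactly when $b\ge 1/(R(1-\gamma))$. With little memory the slowdown is exponential, even for $R=1/2$. For $n$ states, $1/(1-\gamma)=n$, fixed $0<a<1$ and large $n$, every learner with $n^{1-a}$ bits per pair needs $2^{n^{a/15}}$ samples to reach constant accuracy in the worst case. With $n\,\mathrm{polylog}\,n$ bits per pair, polynomially many samples suffice.

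## 1 INTRODUCTION

Szepesvári (1997) bounded the error of Q-learning with harmonic learning rates by $O(t^{-R(1-\gamma)})$, for independent samples and $R(1-\gamma)<1/2$. Here $R$ is the ratio of the smallest to the largest occupation frequency. He regarded independence as a convenience, and concluded that model-based learning converges faster. Later work obtained polynomial sample bounds by changing the learning rate or the algorithm (Kearns and Singh, 1999; Even-Dar and Mansour, 2003; Qu and Wierman, 2020; Li et al., 2024). With a generative model, logarithmically many numbers per pair now suffice to match the model-based sample complexity up to logarithms (Chen et al., 2026).

These positive results rely on fresh samples of every pair arriving at a steady pace. We keep only the bound $R$, which is a quantitative form of the usual assumption that all components are updated comparably often (Borkar, 1998). This makes no difference to a model-based learner. We show that $R$ and $\gamma$ then enter the worst-case convergence exponent of *every* learner with limited memory, and we find the optimal exponent when the parameters grow polynomially with the number of states. The product $R(1-\gamma)$ reappears as the reciprocal of the memory per pair needed for the model-based rate.

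We follow Strehl et al. (2006) in distinguishing model-free from model-based learners by their memory. The separations of Sun et al. (2019) and Tu and Recht (2019) concern other notions: restricted access to the states of very large problems, and particular algorithms for linear control. We know of no earlier superpolynomial separation for tabular MDPs under the memory definition.

## 2 LEARNING WITH BOUNDED MEMORY

Let $X$ and $A$ be finite sets of states and actions, and put $d=|X||A|$ and $H=1/(1-\gamma)$, where $0<\gamma<1$. The data are samples $(x_t,a_t,y_t,r_t)$. A sampling mechanism chooses $(x_t,a_t)$ using the past and its own randomness. Given these, the next state $y_t$ and the reward $r_t\in[-1,1]$ have a joint law that depends only on $(x_t,a_t)$.

For a pair $i=(x,a)$, let $\bar r(i)$ be the mean reward, and let $P_iV$ and $\mathrm{Var}_iV$ be the mean and variance of $V$ at the next state. Put
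$$(BV)(i)=\bar r(i)+\gamma P_iV .$$
The optimal values satisfy $Q^*=BV^*$ and $V^*(x)=\max_aQ^*(x,a)$. Call $V$ an *upper solution* if $V(x)\ge (BV)(x,a)$ for all pairs. Every upper solution dominates $V^*$. The constant $H$ is an upper solution, and so is the minimum of two upper solutions.

Let $S_t(i)$ be one plus the number of samples of $i$ up to time $t$. For $0<R\le1/2$, the sampling is *$R$-balanced* if, with probability one,
$$\min_iS_t(i)\ge R\max_iS_t(i)\qquad\text{for all }t. \tag{1}$$

A *learner with $b$ bits per pair* has a memory of $bd$ bits. After each sample it replaces the memory by an arbitrary function of the old memory, the sample, the time $t$ and a random seed independent of the data. Its estimate $Q_t$ is an arbitrary function of the memory, $t$ and the seed. Computation is not restricted. Finite-precision Q-learning is an example, with any learning rates and with or without averaging, momentum or a replay buffer (Lin, 1992).

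Write $\|\cdot\|$ for the maximum norm. Given $X,A,\gamma,R$ and $b$, let $E(t)$ be the infimum of those $\epsilon$ for which some such learner has $\Pr(\|Q_t-Q^*\|>\epsilon)\le1/4$ for every MDP and every $R$-balanced sampling.

## 3 THE MAIN RESULT

THEOREM 3.1 *Fix $\eta,\rho>0$ and $0<\beta<1$. Let $|X|=n$, $|A|=2$, $H=n^\eta$, $R=n^{-\rho}$ and $b=\lceil n^\beta\rceil$. Let $t=t(n)$ satisfy $\log t/\log n\to\infty$ and $\log t=n^{o(1)}$. Then, as $n\to\infty$,*
$$E(t)=t^{-\theta^*+o(1)},\qquad \theta^*=\min\left\{\frac12,\frac{(\beta-\eta)^+}{2\rho}\right\}. \tag{2}$$
*For $\beta>1$, when the model fits into the memory, the same holds with $\theta^*=1/2$.*

The reason behind (2) is that (1) guarantees a fresh look at every pair only once the elapsed time has grown by a factor of about $1/R$. One such look can multiply the error by about $\sqrt{H/b}$, and in the worst case nothing better is possible. The next two theorems make these statements precise at finite times.

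THEOREM 3.2 *Let $T\ge1$ be an integer, $0<\delta<1$ and $\iota=\ln(8dT^2/\delta)$. For an integer $m\ge1600H\iota$ put*
$$\theta=\min\left\{\frac12,\frac{\ln (m/(1600H\iota))}{2\ln(2/R)}\right\}.$$
*There is a learner that stores, for each pair, $m$ next states and $O(\log(2HT))$ further bits, and has the following property. For every MDP and every $R$-balanced sampling, with probability at least $1-\delta$,*
$$\|Q_t-Q^*\|\le4H^{3/2}\left(\frac{8md}{R^3t}\right)^{\theta}\qquad\text{for all }1\le t\le T. \tag{3}$$

The stored states take $m\lceil\log_2|X|\rceil$ bits as a list, or $|X|\lceil\log_2(m+1)\rceil$ bits as a histogram. The exponent is $1/2$ as soon as $m\ge3200\,\iota/(R(1-\gamma))$.

THEOREM 3.3 *There is an absolute constant $C$ with the following property. Let $L\ge2$ and $b\ge1$ be integers, $\ell=\log_2(2Lb)$, $K=\lfloor1/R\rfloor$ and $|A|=2$. Suppose that either*

*(i) $|X|\ge CL^4\ell^2b$, $H\ge C\ell$ and $\epsilon=\left(CL^3\ell^6\max\{1,b/H\}\right)^{-L/2}$, or*

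*(ii) $|X|\ge CL^{14}\ell^6b$, $H\ge CL^9\ell^4b$ and $\epsilon=1/16$.*

*Then there is a deterministic $R$-balanced sampling order such that, for every learner with $b$ bits per pair and every $t<K^L$, some MDP has*
$$\Pr(\|Q_t-Q^*\|\ge\epsilon)\ge1/3 .$$
*In fact this MDP has a state whose two action-values differ by at least $2\epsilon$, and at which the greedy action of $Q_t$ is wrong with probability at least $1/3$.*

For example, take $R=1/2$, $|X|=H=n$ and $b\le n^{1-a}$. For large $n$, case (ii) applies with $L=\lceil n^{a/15}\rceil$, so $2^{n^{a/15}}$ samples are needed to get the error below $1/16$. By Theorem 3.2, $n\,\mathrm{polylog}\,n$ bits per pair achieve this with polynomially many samples.

Steps 1 and 2 prove Theorem 3.2, Steps 3–6 prove Theorem 3.3, and Step 7 derives Theorem 3.1.

**Step 1.** We describe the learner of Theorem 3.2. As in variance-reduced value iteration (Sidford et al., 2018), it measures the Bellman residual of a reference function accurately. It then corrects the reference by solving a crude model, as in Rakhsha et al. (2022). The references are upper solutions, a property that Chen et al. (2026) also use to control variances.

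The learner works in rounds $k=0,1,\dots$, starting with $V_0\equiv H$ and the estimate $0$. At the start of round $k$ it sets $\nu_k=m+\max_iS(i)$, using the current counts, and
$$e_k=2H^{3/2}\Big(\frac{2m}{R\nu_k}\Big)^\theta,\quad \xi=3H\sqrt{\frac{\iota}{\nu_k}},\quad \zeta=5\sqrt{\frac{H\iota}{m}},\quad\lambda=\frac{\zeta}{e_k},\quad\tau=\frac{16\iota}{\lambda m}.$$
Note that $\zeta\le1/8$. The round ends when every pair has been sampled at least $\nu_k$ times within it.

For each pair $i$, the learner averages the first $\nu_k$ targets $r+\gamma V_k(y)$ of the round, each rounded down to a multiple of $1/T$. Call this average $q(i)$. It also stores the first $m$ next states $y_{i1},\dots,y_{im}$. When the round ends, $q$ becomes the current estimate of $Q^*$. For $i=(x,a)$ define
$$\hat c(i)=(V_k(x)-q(i)-\xi)^+,\qquad \Lambda_i(W)=-\frac1\lambda\ln\Big(\frac1m\sum_{j=1}^m\exp(-\lambda W(y_{ij}))\Big),$$
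$$(FW)(x)=\operatorname{clip}_{[0,e_k]}\ \min_a\big[\hat c(x,a)+\gamma\Lambda_{(x,a)}(W)-2\tau\big]. \tag{4}$$
Each $\Lambda_i$ is monotone and commutes with adding constants. Hence $F$ is a monotone $\gamma$-contraction. Let $W$ be its fixed point. The learner rounds $V_k-W+H/T$ up to multiples of $1/T$, and takes the minimum with $H$ to get $V_{k+1}$. It then discards the stored states. The memory is as claimed.

Throughout round $k$, including its last instant, some pair has count at most $2\nu_k-m$. So (1) gives
$$\max_iS_t(i)\le\frac{2\nu_k-m}{R}\quad\text{during round }k,\qquad\text{and}\qquad \nu_{k+1}\le\frac{2\nu_k}{R}. \tag{5}$$
In particular every round ends.

**Step 2.** The exponential average in (4) has the advantage that its upward error contains no variance term.

LEMMA 3.4 *Let $U\in[0,e_k]^X$ be fixed and let $y_{i1},\dots,y_{im}$ be independent next states of $i$. With probability at least $1-2e^{-\iota}$,*
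$$P_iU-2\lambda \mathrm{Var}_iU-\tau\le\Lambda_i(U)\le P_iU+\tau .$$

*Proof.* Put $Z=\lambda(U(y)-P_iU)$ and $Y=e^{-Z}-1$. Since $|Z|\le1$, we have $Z^2/3\le Y+Z\le Z^2$ and $|Y|\le2|Z|$. Thus $v=\mathbb EY$ satisfies $0\le v\le\lambda^2\mathrm{Var}_iU$ and $\mathbb EY^2\le12v$. Also $|Y-v|\le3$. By Bernstein's inequality, with the stated probability the sample mean obeys
$$|\bar Y-v|\le\sqrt{24v\iota/m}+2\iota/m\le v+8\iota/m .$$
As $8\iota/m\le1/2$, this gives $-16\iota/m\le\ln(1+\bar Y)\le2v+8\iota/m$. Finally, $\Lambda_i(U)=P_iU-\lambda^{-1}\ln(1+\bar Y)$. $\square$

We show by induction that, with high probability,
$$V_k\le H\text{ is an upper solution and }V_k-V^*\le e_k. \tag{6}$$
This holds for $k=0$, because $\nu_0=m+1$ and so $e_0\ge2H$.

Draw in advance an independent i.i.d. sequence of outcomes for every round and every pair, and reveal its entries as they are requested. This does not change the law of the process. Condition on the history before round $k$, and assume (6). Only rounds with $m\le\nu_k\le T$ matter.

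By Hoeffding's inequality, each pair satisfies
$$|q(i)-(BV_k)(i)|\le H\sqrt{2\iota/\nu_k}+1/T\le\xi \tag{7}$$
with probability at least $1-2e^{-\iota}$. Write $c(i)=V_k(x)-(BV_k)(i)\ge0$. Then (7) implies $c-2\xi\le\hat c\le c$.

*The function $V_k-W$ is an upper solution.* Since $W$ depends on the stored states, we use the leave-one-out method of Agarwal et al. (2020). For $s\in[0,e_k]$, let $W^{i,s}$ be the fixed point of (4) when the bracket belonging to $i$ is replaced by $s$. It is independent of the outcomes of $i$ in this round. The inequality
$$\|W^{i,s}-W^{i,s'}\|\le\max\{|s-s'|,\gamma\|W^{i,s}-W^{i,s'}\|\}$$
shows that it is 1-Lipschitz in $s$. Moreover $W=W^{i,s}$ when $s$ is the clipped value of that bracket at $W$.

Apply Lemma 3.4 to $W^{i,s}$ for $s=0,e_k/m,\dots,e_k$, and use the grid point nearest to this value. We obtain
$$\Lambda_i(W)\le P_iW+\tau+e_k/m\le P_iW+2\tau .$$
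Since $c$ and $W$ are nonnegative, (4) now gives $W(x)\le c(i)+\gamma P_iW$ for each $i=(x,a)$. This is the assertion.

Adding $H/T$ and rounding raises each coordinate by an amount between $H/T$ and $(H+1)/T$. Since $\gamma(H+1)\le H$, it follows that $V_{k+1}$ is an upper solution too.

*The error decreases.* The function $W^*=V_k-V^*$ lies in $[0,e_k]^X$ and satisfies $W^*(x)\le c(i)+\gamma P_iW^*$. We bend it slightly, so as to cancel the variance term of Lemma 3.4. Let
$$\phi(w)=(1-4\zeta)w+2\lambda w^2,\qquad U=\phi(W^*).$$
On $[0,e_k]$ the function $\phi$ is convex, increasing and 1-Lipschitz, with $\phi(0)=0$ and $0\le w-\phi(w)\le2\zeta e_k$. We have $\mathrm{Var}_iU\le\mathrm{Var}_iW^*$ and $P_iU=\phi(P_iW^*)+2\lambda\mathrm{Var}_iW^*$. So Lemma 3.4, applied to $U$, gives $\Lambda_i(U)\ge\phi(P_iW^*)-\tau$. Therefore
$$U(x)\le c(i)+\phi(\gamma P_iW^*)\le c(i)+\gamma\phi(P_iW^*)\le\hat c(i)+\gamma\Lambda_i(U)+2\xi+\tau .$$
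As $U\le e_k$, this yields $U\le FU+2\xi+3\tau$. Since $F$ is a monotone $\gamma$-contraction, $U\le W+H(2\xi+3\tau)$. Using $3H\tau\le2\zeta e_k$ and $1/T\le\xi$, we conclude that
$$V_{k+1}-V^*\le4\zeta e_k+4H\xi .$$
By the choice of $\theta$, we have $4\zeta(2/R)^\theta\le1/2$. Also $4H\xi\le0.3H^{3/2}(m/\nu_k)^{1/2}$. So the right side is at most $2H^{3/2}(m/\nu_k)^\theta$, which is at most $e_{k+1}$ by (5). This proves (6) for $k+1$.

Each round used $m+3$ events per pair, whose total failure probability is at most $2(m+3)de^{-\iota}\le\delta/T$. At most $T$ rounds end by time $T$.

If $k$ is the last round completed by time $t$, then (6) and (7) give $\|Q_t-Q^*\|\le\xi+e_k\le2e_k$. By (5), $t/d\le2\nu_{k+1}/R\le4\nu_k/R^2$, and (3) follows. If no round has been completed, then $t/d\le4m/R$, so the right side of (3) exceeds $H\ge\|Q^*\|$. Theorem 3.2 is proved.

**Step 3.** For the lower bounds, we show that optimal values can carry out a certain kind of computation.

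A *circuit* consists of levels $0,1,2,\dots$ of gates, and has an integer parameter $D\ge1$. Each gate of level 0 is declared *on* or *off*. A gate of level $j\ge1$ has a list of *inputs* from level $j-1$, and between 1 and $2^D$ *rows*. A row assigns nonnegative weights to the inputs, with sum at most 1. The *score* of the gate is the largest total weight that one of its rows gives to inputs that are on.

Level $j$ has a *rate* $\pi_j\in(0,1]$ and a *margin* $\mu_j\in(0,1]$. A gate of this level is on if its score equals $\pi_j$, and off if its score is at most $(1-\mu_j)\pi_j$. The circuit is *sound* if every gate is on or off. Define the *gaps*
$$g_0=1,\qquad g_j=\frac{\mu_j\,g_{j-1}}{1+\kappa/\pi_j},\qquad\text{where }\kappa=\gamma^{-(D+2)}-1 . \tag{8}$$
If $H\ge2(D+2)$, then Bernoulli's inequality gives $\kappa\le2(D+2)/H\le1$.

We turn a circuit into a two-action MDP in which each gate is a state. A gate of level 0 leads to an absorbing state of value zero, with reward 0 if it is on and $-1$ if it is off. For a gate of level $j\ge1$, put $\sigma=g_{j-1}-g_j$ and add the following states.

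- A binary tree rooted at the gate, with one leaf for each row and all leaves at depth $D$. The actions select children, with reward 0.
- One *port* for each input, and one idle port. From the leaf of row $w$, both actions lead to the port of input $y$ with probability $w(y)$, and otherwise to the idle port. The reward is 0.

At the port of $y$, one action returns to the gate with reward $-\gamma\pi_j\sigma$. The other moves to $y$ with reward $\gamma(1-\pi_j)\sigma$. At the idle port both actions return to the gate, with reward $-\gamma\pi_j\sigma$.

All rewards lie in $[-1,1]$, and a gate costs $O(\#\text{rows}+\#\text{inputs}+D)$ states. The weights affect only the transitions from leaves.

LEMMA 3.5 *In the MDP of a sound circuit, a gate of level $j$ has optimal value $0$ if it is on, and at most $-g_j$ if it is off.*

*Proof.* We use induction on $j$. The case $j=0$ is clear. For $j\ge1$, following the $D+2$ steps from the gate through a port shows that its value $V$ satisfies
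$$\kappa V+\pi_j\sigma=\max_w\sum_yw(y)\,(V^*(y)+\sigma-V)^+ .$$
As a function of $V$, the left side is strictly increasing and the right side is nonincreasing. For $V\ge-g_j$, inputs that are off contribute nothing.

If the gate is on, both sides equal $\pi_j\sigma$ at $V=0$. If it is off, then at $V=-g_j$ the right side is at most $(1-\mu_j)\pi_jg_{j-1}$. By (8) this is exactly the value of the left side there, so the solution is at most $-g_j$. $\square$

**Step 4.** Our circuits will follow a chain of pointers. Let $r=2D$ and $N=2^r$. For a tuple $f=(f_1,\dots,f_L)$ of maps from $\{\pm1\}^r$ to itself, put $p_0=(1,\dots,1)$ and $p_l=f_l(p_{l-1})$. We say that a level *displays* a variable $\varphi$ if, for each possible value $v$, it has a designated gate $[\varphi=v]$ that is on exactly when $\varphi=v$.

Pointer chasing is a classical source of lower bounds on rounds of communication (Nisan and Wigderson, 1993), and its variants give lower bounds on passes over graph streams (Guruswami and Onak, 2016; Assadi et al., 2019). The induction in the next proof is a standard information-theoretic argument for it (compare Klauck et al., 2007).

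LEMMA 3.6 *Suppose that a circuit is given for each $f$, such that:*

*(a) only the weights depend on $f$, and those of any one level depend on at most one $f_l$;*

*(b) for at least 99% of all $f$, the circuit is sound and its last level displays the first bit of $p_L$;*

*(c) its MDP has fewer than $n_0$ states, where $n_0\le|X|$ and $N\ge200L^2bn_0$.*

*Then the conclusion of Theorem 3.3 holds for every $\epsilon\le\gamma g/2$, where $g$ is the gap of the last level.*

*Proof.* Add a root state whose two actions lead, with reward 0, to the two gates in (b). When (b) holds for $f$, Lemma 3.5 shows that the action-values at the root differ by at least $\gamma g$, and that the optimal action gives the first bit of $p_L$. Take $\lfloor|X|/n_0\rfloor$ disjoint copies with independent uniformly random tuples $f$. Make the remaining states absorbing.

Split the pairs into groups 0 and 1. Pairs whose transitions depend on an $f_l$ go into group $l+1\bmod2$, and the others are placed so that both groups are nonempty. In period $l=1,2,\dots$, sample group $l\bmod2$ cyclically until all its counts equal $K^l$. Meanwhile the counts of the other group equal $K^{l-1}$. This order is $R$-balanced, and period $L$ does not end before time $K^L-1$.

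Fix $t<K^L$ and the learner's seed. Let $M_l$ be the memory at the end of period $l$ or at time $t$, whichever comes first, and let $M=(M_1,\dots,M_L)$. Let $Z_0$ consist of the maps with odd index, in all copies, together with the randomness that generates the samples of the even periods. Define $Z_1$ with the parities exchanged.

Then $Z_0$ and $Z_1$ are independent, and $M_l$ is a function of $M_{l-1}$ and $Z_{l\bmod2}$. So fixing the values of $M_1,\dots,M_l$ and of any of the maps restricts $(Z_0,Z_1)$ to a product set. The two therefore remain independent under such conditioning.

Consider one copy. Let $\Delta_l$ be the expected total variation distance between the uniform law and the law of $p_l$ given $(M_{\le l},f_{<l})$. Then $\Delta_1=0$. For $l\ge2$ put $\mathcal F=(M_{\le l-1},f_{<l-1})$, and let $\psi(p)\in[0,1]$ be the distance from uniform of the law of $f_l(p)$ given $\mathcal F$. Given $\mathcal F$, the map $f_l$ is independent of $(f_{l-1},M_l)$. Hence
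$$\Delta_l=\mathbb E\,\psi(p_{l-1})\le\Delta_{l-1}+\mathbb E\,\frac1N\sum_p\psi(p)\le\Delta_{l-1}+\sqrt{\frac{I(f_l;\mathcal F)}{2N}},$$
where $I$ is mutual information in nats. The last step uses the inequalities of Pinsker and Jensen, and the bound $\sum_pI(f_l(p);\mathcal F)\le I(f_l;\mathcal F)$, which holds because the values of $f_l$ are independent.

Now $I(f_l;\mathcal F)\le I(f_l;M\mid f_{<l})$. The chain rule and the Cauchy–Schwarz inequality give
$$\Delta_L\le\sqrt{L\,I(f;M)/(2N)} .$$
The copies are independent, so the sum of $I(f;M)$ over them is at most the entropy of $M$, which is at most $Lbd$. The average of $I(f;M)$ over the copies is thus at most $4Lbn_0$. By (c), the average of $\Delta_L$ is at most $1/10$.

The greedy action at a root is a function of $M$. Averaging over the copies and the seed, it misses the first bit of $p_L$ with probability at least $0.4$. With probability at least $0.39$, it does so while (b) holds for that copy. So some fixed copy and some fixed choice of all the maps satisfy (b) and give a wrong action with probability at least $1/3$. A wrong greedy action implies $\|Q_t-Q^*\|\ge\gamma g/2$. $\square$

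**Step 5.** We prove case (i). We need to store about $u^2$ bits with about $u$ states, in such a way that reading one bit shrinks the gap only by a factor of about $\sqrt{H/u}$. The bits will be the Fourier–Walsh coefficients of the weights, a device familiar from lower bounds for sketching.

Let $u$ be the least power of 4 above $C_1L^3\ell b$, where $C_1$ is a large absolute constant. Put $D=\log_2u$, so that $N=u^2$. Let $h$ be the largest power of 4 not exceeding $\min\{u,H\}$, and let $q=u/h$. Split the bits of a pointer as $p=(G,z,s)$, where the three parts take $u$, $h$ and $q$ values. For each of the $q$ subsets $J$ of the coordinates of $s$, put $\chi_J(s)=\prod_{j\in J}s_j$.

We use the following table construction. Suppose that a variable is a function of $k\ge1$ variables displayed on the previous level. Give its gate for the value $v$ one row for each tuple that is mapped to $v$, with weight $1/k$ on each of the $k$ gates describing that tuple. If there is no such tuple, use a zero row. This displays the variable with rate 1 and any margin up to $1/k$. A constant is treated as a function of one arbitrary bit.

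Level 0 displays the bits of $p_0$. Given the bits of $p=p_{l-1}$, three further levels produce the bits of $p_l$.

*The first level* uses tables to display $G$ and $z$, and also $\chi_J(s)$ for every $J$ contained in the first half or in the second half of the coordinates of $s$. Each of these at most $2\sqrt q$ characters needs $O(\sqrt q)$ rows. The margin is $1/r$.

*The second level* uses tables to display $G$ and the $q$ variables $Y_J=(z,\chi_J(s))$. Each $Y_J$ is a function of $z$ and of two characters from the first level, so it needs $4h$ rows. The margin is $1/3$.

*The third level* depends on $f_l$. Let $f_{l,j}$ be the $j$th bit of $f_l$, and put
$$\alpha=(2q\ln(200LrN))^{-1/2},\qquad \hat f_{l,j}(G',z',J)=\operatorname{clip}_{[-1,1]}\Big(\alpha\sum_{s'}f_{l,j}(G',z',s')\chi_J(s')\Big).$$
There are $LrN$ such numbers, and each sum consists of $q$ independent signs. By Hoeffding's inequality, for at least 99% of all $f$ none of them is changed by the clipping.

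For $v=\pm1$, the gate $[f_{l,j}(p)=v]$ has one row for each value $G'$. This row has weight
$$\frac1{4h}\ \text{ on }[G=G'],\qquad\frac{1+vv'\hat f_{l,j}(G',z',J)}{4hq}\ \text{ on }[Y_J=(z',v')].$$
The weights are nonnegative and sum to at most $3/4$. When there is no clipping, orthogonality of the characters shows that the row gives total weight
$$\frac{\mathbf 1\{G'=G\}+1+\alpha\,v\,f_{l,j}(G',z,s)}{4h}$$
to the inputs that are on. So the score is $(2+\alpha)/(4h)$ if $v=f_{l,j}(p)$, and at most $2/(4h)$ otherwise. The level therefore displays the bits of $p_l$, with rate $(2+\alpha)/(4h)$ and margin $\alpha/3$. This verifies (a) and (b).

Each level costs $O(ru)$ states, so we can take $n_0=O(Lru)$. Since $r=O(\ell+\log C_1)$, a large enough $C_1$ gives $u^2\ge200L^2bn_0$. With $C_1$ fixed, we have $r=O(\ell)$ and $n_0=O(L^4\ell^2b)$. For large $C$ this verifies (c), and also gives $H\ge2(D+2)$.

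On the third level $\kappa/\pi_j\le2h\kappa\le4(D+2)$. By (8), the three levels together multiply the gap by
$$\Omega(\alpha/r^2)=\Omega\big((q\ell^5)^{-1/2}\big).$$
Finally, $q\le\max\{1,4u/H\}=O(L^3\ell\max\{1,b/H\})$ and $\gamma\ge1/2$. Lemma 3.6 now proves case (i).

**Step 6.** In case (ii) the gap must stay constant over $L$ pointer steps, so the margins must be close to 1. We achieve this with random superimposed codes (see Kautz and Singleton, 1964).

Let $u$ be the least power of 2 above $C_1L^8\ell^3b$, for a new large constant $C_1$. Again put $D=\log_2u$, so that $N=u^2$. Let $\varrho=1/(4L)$ and $k=4L(2r+1)$.

Suppose that a set of at most $N$ objects is divided into blocks of size at most $v$. We claim that there is a code $\Gamma$ of length $k$, over an alphabet of size $24Lv$, such that for every object $p$ and every block $G$,
$$\#\{j:\ \Gamma_j(p)=\Gamma_j(p')\text{ for some }p'\in G\setminus\{p\}\}\le\varrho k . \tag{9}$$
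Indeed, choose all symbols independently and uniformly. For given $p$ and $G$, the probability that (9) fails is at most
$$\binom k{\varrho k}(24L)^{-\varrho k}\le(e/6)^{2r+1}<N^{-2},$$
and a union bound proves the claim.

Divide the pointers into $u$ blocks of size $u$, and let $\Gamma$ be such a code for them. Its alphabet has $24Lu\le N$ symbols. Let $\Gamma'$ be such a code for this alphabet, with blocks of size one. Call the $k^2$ variables $\Gamma'_i(\Gamma_j(p))$ the *short symbols* of $p$. Each takes $24L$ values.

Level 0 displays the short symbols of $p_0$. Given those of $p=p_{l-1}$, two further levels produce those of $p_l$.

*The first level* displays each $\Gamma_j(p)$. The gate $[\Gamma_j(p)=v]$ has a single row, with weight $1/k$ on $[\Gamma_i'(\Gamma_j(p))=\Gamma'_i(v)]$ for every $i$. By (9) for $\Gamma'$, this level has rate 1 and margin $1-\varrho$.

*The second level* displays the short symbols and the first bit of $f_l(p)$. Each of its gates should be on exactly when $p$ lies in a certain set $\mathcal P$ determined by $f_l$. Give it one row for each block $G$, with weight $1/(ku)$ on every member of the set
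$$\{[\Gamma_j(p)=\Gamma_j(p')]:\ j\le k,\ p'\in G\cap\mathcal P\},$$
and weight zero on the other gates of the first level. The weights sum to at most 1.

Exactly $k$ inputs are on. If $p\in\mathcal P$, the row of its block contains all of them, so the score is $1/u$. If $p\notin\mathcal P$, then (9) bounds the score by $\varrho/u$. So the rate is $1/u$ and the margin is $1-\varrho$. Thus (a) holds, and (b) holds for every $f$.

The second level dominates the size. It has $O(Lk^2)$ gates with $u$ rows and $O(kLu)$ inputs each, so $n_0=O(L^6r^3u)$. As in Step 5, a large enough $C_1$ gives $u^2\ge200L^2bn_0$, and then $n_0=O(L^{14}\ell^6b)$. This verifies (c) for large $C$.

The assumption $H\ge CL^9\ell^4b$ gives $\kappa u\le\varrho$. By (8), the last of the $2L$ levels has gap at least
$$\Big(\frac{1-\varrho}{1+\varrho}\Big)^{2L}\ge(1-\varrho)^{4L}\ge\frac14 .$$
Since $\gamma\ge1/2$, Lemma 3.6 proves case (ii), and with it Theorem 3.3.

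**Step 7.** Under the assumptions of Theorem 3.1, every fixed power of $n$ is $t^{o(1)}$, and every fixed power of $\log t$ is $n^{o(1)}$.

For the upper bound there are three cases.

- If $\beta\le\eta$ and $\beta<1$, the estimate $0$ gives $E(t)\le H=t^{o(1)}$.
- If $\eta<\beta<1$, apply Theorem 3.2 with $T=t$, $\delta=1/4$ and $m=\lfloor b/(2\lceil\log_2n\rceil)\rfloor$. For large $n$ the learner fits into $b$ bits per pair, and $\theta\to\theta^*$.
- If $\beta>1$, take $m=\lceil3200H\iota/R\rceil$ instead, and store histograms.

For the lower bound with $\beta<1$, apply Theorem 3.3(i) with
$$L=\lfloor\log_Kt\rfloor+1=(1+o(1))\frac{\log t}{\rho\log n}.$$
Both $L$ and $\ell$ are $n^{o(1)}$, so its conditions hold for large $n$. It gives
$$E(t)\ge n^{-((\beta-\eta)^++o(1))L/2}=t^{-(\beta-\eta)^+/(2\rho)+o(1)} .$$
Moreover, $E(t)=\Omega(t^{-1/2})$ for any amount of memory. To see this, make all states absorbing, and let all rewards be $\pm1$ with common mean either $1/(10\sqrt t)$ or $-1/(10\sqrt t)$. By Pinsker's inequality, no test based on $t$ samples determines the sign with probability $3/4$ in both cases. Theorem 3.1 follows. $\square$

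## 4 DISCUSSION AND CONCLUSIONS

The sampling order of Theorem 3.3 needs a simulator, but the obstruction also arises along a single trajectory. Divide the rewards of our MDPs by $2H$, so that $\|V^*\|\le1/2$. Add a third action with reward $-1$ that leads to a uniformly random state. This leaves $V^*$ unchanged. Start from a uniform state, and let period $l$ consist of the times $K^{l-1}\le t<K^l$. During this period play the third action at leaves that depend on a map whose index has the parity of $l$, and play uniformly everywhere else.

The proof of Lemma 3.6 applies once the current state is appended to each $M_l$, which then has at most twice as many bits as before. So Theorem 3.3 holds for this trajectory, with $2b$ in place of $b$ in (i) and (ii), and with $\epsilon$ divided by $2H$. The trajectory need not satisfy (1). However, for $t\ge K^2$ each pair is permitted during at least $t/(2K)$ of the first $t$ steps, and has probability at least $1/(3d)$ at each of them. Its expected occupation frequency is therefore at least $R/(6d)$.

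The results give a precise role to replay buffers in tabular learning. In the regime of Theorem 3.1, and as long as the model does not fit into the memory, a positive exponent needs more than about $1/(1-\gamma)$ stored transitions per pair. The model-based exponent needs about $1/(R(1-\gamma))$. Between these sizes, no other use of the memory gives a better exponent than storing raw transitions next to a few running averages.

Some limitations should be noted. The lower bounds are minimax statements, and the difficult MDP may depend on $t$. They rely on drifting frequencies and say nothing about independent sampling. Case (i) needs a horizon at least logarithmic in $Lb$. The powers of $L$ and $\ell$ do not affect (2), but they do matter when $R$ is fixed. In particular, for fixed $R$ and $b$ far below $H$ and $|X|$, we have shown that the logarithm of the sample complexity grows at least like a power of $\min\{H,|X|\}/b$, up to logarithmic factors. The correct power remains to be found.
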